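\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\J}{\mathbb{J}_\theta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}

\title{Density Parametrization Using Power Moments:\\
A Short Proof and the Exact Conditions on the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian filter that propagates power moments must turn them back into a density at every step. The main theorem of Wu and Lindquist asserts that, for any prior $\theta$ and any positive definite Hankel matrix of moments, the matching density closest to $\theta$ in the Kullback--Leibler sense is $\theta/q$, where the positive polynomial $q$ is the unique solution of a convex problem. In this generality the assertion is false, already for a Gaussian prior. We give a short elementary proof that covers all the cases in which it is true. The proof rests on one application of Fatou's lemma and the inequality $\log t\le t-1$. The assertion holds for all moment data if and only if $\theta$ has a finite logarithmic moment and an infinite second moment, and $\int\theta(x)(x-a)^{-2}dx=\infty$ for every real $a$. For positive continuous priors with a finite logarithmic moment, Gaussians included, it holds exactly outside an explicit thin set of data, and it holds for all data once the highest moment constraint is relaxed to an upper bound.
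\end{abstract}

\section{Introduction}

The Kalman filter \cite{Kalman} describes the state of a linear Gaussian system by two moments. The Bayesian recursion \cite{HoLee} remains valid for other noise distributions, but its densities seldom stay in a finite-dimensional family. They are therefore approximated, for instance by Gaussian sums \cite{SA} or by samples \cite{HM}. Wu and Lindquist \cite{WL} propagate $2n$ power moments instead, and represent them by a prior density divided by a positive polynomial. Their main result \cite[Theorem 3.2]{WL} concerns the existence, uniqueness and optimality of this representation.

The hard part of such a result is existence, and the literature on rational moment problems has two ways of treating it. The first shows that the map from polynomials to moments is injective and proper, and then invokes a global inversion theorem from topology. This is the method of Georgiou and Lindquist \cite{GL} for spectral densities, and it is followed in \cite{WL}. The second, the simplest known to us, is the direct method; see Byrnes, Gusev and Lindquist \cite{BGL} and Ferrante, Pavon and Ramponi \cite{FPR}. There the dual functional is extended to the boundary of its domain and shown to be semicontinuous with compact sublevel sets. A separate argument keeps the minimizer off the boundary, differentiation yields the moment equations, and strict convexity yields uniqueness. Karlsson, Lindquist and Ringh \cite{KLR} use elements of both methods and also treat minimizers on the boundary. Apart from \cite{WL}, these papers work on compact domains.

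On the real line a further difficulty appears, and \emph{the theorem of \cite{WL} is false as stated}. No proof can therefore cover all priors and all data. We prove the theorem wherever it is true, and show that the cases left out are counterexamples.

Our proof applies Fatou's lemma to difference quotients along a minimizing sequence. The outcome is a single inequality, \eqref{key} below, from which the positivity of the denominator and the moment equations are both read off. The dual functional is never differentiated, and it is never evaluated at a polynomial with a real zero. No semicontinuity lemma, Hessian, multiplier theorem or inversion theorem is needed.

The ingredients have precedents. Inequality \eqref{key} is of the kind that characterizes log-optimal portfolios \cite[Chapter 16]{CT} and reverse information projections, which Li \cite{Li} constructs from minimizing sequences; see also \cite{LGH}. Perturbing an approximate minimizer by the square root of its error is familiar from Ekeland's principle \cite{Ek}. Ambrozie \cite{Amb} applies Fatou's lemma to difference quotients at the dual optimum for Shannon entropy. For that entropy, the loss of the highest moment and the relaxation of its constraint were analyzed by Junk \cite{Junk} and by Hauck, Levermore and Tits \cite{HLT}, and our exceptional set is the analogue of their degenerate data. The lost moment corresponds to the singular measures of \cite{BL,KLR}, placed at infinity. None of these results is used in our proofs.

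Section 2 states the assertion of \cite{WL} and gives a counterexample. Section 3 contains the corrected theorem and its entire proof. Section 4 shows that the result cannot be improved, and Section 5 applies it to the Cauchy and Gaussian priors used in \cite{WL}.

\section{Problem formulation}

Integrals are taken over $\R$ with respect to Lebesgue measure, and densities that agree almost everywhere are identified. Fix $n\ge1$. Let $\cP$ be the set of probability densities on $\R$, and let $\cP_{2n}$ consist of those with a finite moment of order $2n$. (Requiring the densities to have full support would change nothing below.) Put
\[
G(x)=\begin{bmatrix}1&x&\cdots&x^n\end{bmatrix}^T,\qquad
\Gamma(\rho)=\int G\rho\,G^T,\qquad
\KL(\theta\|\rho)=\int\theta\log\frac{\theta}{\rho}\in[0,\infty].
\]
Throughout, $\Sigma=[\sigma_{i+j}]_{i,j=0}^n$ denotes a positive definite Hankel matrix with $\sigma_0=1$. Let $\mathcal L_+$ be the set of real Hankel matrices $\Lambda$ with $G^T\Lambda G>0$ on $\R$, and define
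\[
\J(\Lambda)=\operatorname{tr}(\Lambda\Sigma)-\int\theta\log\bigl(G^T\Lambda G\bigr).
\]
Theorem 3.2 of \cite{WL} makes the following statement for every $\theta\in\cP$ and every $\Sigma$.

\begin{itemize}
\item[(S)] \emph{The functional $\J$ has exactly one minimizer $\hat\Lambda$ in $\mathcal L_+$, and $\theta/(G^T\hat\Lambda G)$ is the one and only minimizer of $\KL(\theta\|\rho)$ among the $\rho\in\cP_{2n}$ with $\Gamma(\rho)=\Sigma$.}
\end{itemize}

\begin{remark}
In \cite{WL}, $\Lambda$ is required to lie in the range of $\Gamma$. We read this as the linear range, that is, the space of Hankel matrices. If $\Lambda$ had to lie in $\Gamma\cP_{2n}$ itself, (S) would fail for every prior when $n=1$ and $\Sigma=I$. Indeed, (S) gives $\operatorname{tr}(\hat\Lambda\Sigma)=\int\theta=1$, whereas every matrix in $\Gamma\cP_2$ has trace greater than $1$.
\end{remark}

\noindent\textbf{A counterexample.}
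Take $n=1$, $\theta=\mathcal N(0,1)$, $\sigma_1=0$ and $\sigma_2=2$. Suppose that $\rho=\theta/q$ has these moments, where $q=\alpha+\beta x+\gamma x^2>0$. By the Cauchy--Schwarz inequality,
\[
\alpha+2\gamma=\int q\rho=1\le\int\theta q\int\frac\theta q=\alpha+\gamma .
\]
So $\gamma\le0$, and $q$, being positive, is constant. Then $\rho=\theta$, whose second moment is $1$ and not $2$. Hence (S) fails. The properness argument in \cite{WL} overlooks that a polynomial can reach the boundary of the positive cone by losing its leading term.

\medskip

We shall work with polynomials. Let $\cQ$ be the space of real polynomials of degree at most $2n$, and let $\cQ_+$ consist of those that are positive on $\R$. Let $\ell$ be the linear functional on $\cQ$ with $\ell(x^k)=\sigma_k$. For $\Lambda=[\lambda_{i+j}]$, the coefficient of $x^k$ in $q=G^T\Lambda G$ is $(n+1-|n-k|)\lambda_k$. Thus $\Lambda\mapsto q$ is a bijection from $\mathcal L_+$ onto $\cQ_+$, and we may write
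\[
\J(q)=\ell(q)-\int\theta\log q,\qquad q\in\cQ_+ .
\]
We also set $w=(1+x^2)^n$ and $E=\operatorname{diag}(0,\dots,0,1)$, and write $c(p)$ for the coefficient of $x^{2n}$ in $p\in\cQ$.

\section{Parametrization of the density using power moments}

Three conditions on the prior will appear:
\begin{align}
&\int\theta(x)\log(1+x^2)\,dx<\infty, \tag{A}\\
&\int\frac{\theta(x)}{(x-a)^2}\,dx=\infty\quad\text{for every }a\in\R, \tag{B}\\
&\int x^2\theta(x)\,dx=\infty. \tag{C}
\end{align}
Each $q\in\cQ_+$ has a positive infimum and is bounded by a multiple of $w$, so (A) makes $\theta\log q$ integrable and $\J(q)$ finite. Condition (B) holds whenever $\theta$ is positive and continuous. Let
\[
\cF=\{\rho\in\cP_{2n}\mid \Gamma(\rho)=\Sigma-tE\text{ for some }t\ge0\}
\]
be the set of densities with moments $\sigma_0,\dots,\sigma_{2n-1}$ whose moment of order $2n$ is at most $\sigma_{2n}$.

\begin{theorem}\label{main}
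Let $\theta\in\cP$ satisfy \textup{(A)} and \textup{(B)}, and let $\Sigma$ be given.
\begin{itemize}
\item[\textup{(i)}] $\J$ has a unique minimizer $\hat q$ in $\cQ_+$, and $\hat\rho=\theta/\hat q$ is the unique minimizer of $\KL(\theta\|\cdot)$ in $\cF$.
\item[\textup{(ii)}] If $\deg\hat q=2n$, then $\Gamma(\hat\rho)=\Sigma$ and \textup{(S)} holds. Under \textup{(C)} this is the case for every $\Sigma$.
\end{itemize}
\end{theorem}

We deduce the theorem from the following lemma, which is proved right afterwards.

\begin{lemma}\label{lem}
If $\theta\in\cP$ satisfies \textup{(A)}, there is a nonnegative $\hat q\in\cQ$ with $\ell(\hat q)=1$ such that
\begin{equation}\label{key}
\int p\,\frac{\theta}{\hat q}\le\ell(p)\qquad\text{for every nonnegative }p\in\cQ .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\hat q$ from the lemma and put $\hat\rho=\theta/\hat q$.

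\emph{Step 1: positivity.} By \eqref{key}, $\int\theta/\hat q\le1$. A real zero $a$ of $\hat q$ would be at least double, so that $\hat q\le M(x-a)^2$ on $[a-1,a+1]$ for some $M$. The integral in (B) would then be at most $M+1$. Hence $\hat q\in\cQ_+$.

\emph{Step 2: moments.} By \eqref{key}, $\int w\hat\rho<\infty$, so $D(p)=\ell(p)-\int p\hat\rho$ defines a linear functional on $\cQ$. It is nonnegative on nonnegative polynomials, and $D(\hat q)=0$. Let $\deg p<2n$ and $\varepsilon>0$. The polynomials $\varepsilon x^{2n}\pm p$ are bounded below, so $\varepsilon x^{2n}\pm p+M\hat q\ge0$ for large $M$. Applying $D$ gives $|D(p)|\le\varepsilon D(x^{2n})$, and therefore $D(p)=0$. With $\delta=D(x^{2n})\ge0$ we obtain
\begin{equation}\label{defect}
\Gamma(\hat\rho)=\Sigma-\delta E,\qquad \delta\,c(\hat q)=D(\hat q)=0 .
\end{equation}
In particular $\hat\rho\in\cF$.

\emph{Step 3: optimality and uniqueness.} Let $\rho\in\cF$ and $q\in\cQ_+$. Since $c(q)\ge0$, we have $\int q\rho\le\ell(q)$. Moreover $\theta\log(q\rho/\theta)\le q\rho-\theta$, with equality only where $q\rho=\theta$; the left side is read as $0$ where $\theta=0$. Hence
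\begin{equation}\label{gap}
\KL(\theta\|\rho)+\J(q)=\ell(q)-\int\theta\log\frac{q\rho}{\theta}
\ \ge\ \ell(q)-\int q\rho+1\ \ge\ 1,
\end{equation}
and the sum equals $1$ if and only if $q\rho=\theta$ a.e.\ and $\ell(q)=1$. The pair $(\hat\rho,\hat q)$ meets these conditions, so $\hat\rho$ and $\hat q$ minimize the two terms of the sum. Any minimizer $\rho$ of the first term satisfies $\hat q\rho=\theta$, so $\rho=\hat\rho$. Any minimizer $q$ of the second satisfies $q\hat\rho=\theta$, so it agrees with $\hat q$ on a set of positive measure, and $q=\hat q$. This proves (i).

\emph{Step 4: the highest moment.} If $\deg\hat q=2n$, then $\delta=0$ by \eqref{defect}, and (S) follows from (i). Otherwise $\deg\hat q\le2n-2$, because the degree is even. Then $x^2\hat q\le Mw$ for some $M$, so $\int x^2\theta\le M\int w\hat\rho<\infty$ and (C) fails. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem}]
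Pairing its roots, we can write a nonnegative $q\in\cQ$ on $\R$ as the squared modulus of a complex polynomial of degree at most $n$. That is,
\[
q=(u^TG)^2+(v^TG)^2,\qquad \ell(q)=u^T\Sigma u+v^T\Sigma v,\qquad u,v\in\R^{n+1}.
\]
So $\ell(q)>0$ unless $q=0$, and $K=\{q\in\cQ\mid q\ge0,\ \ell(q)=1\}$ is compact, being a continuous image of an ellipsoid. In particular one multiple of $w$ dominates all $q\in K$, and by (A), $\J$ is bounded below on $K\cap\cQ_+$. For every $q\in\cQ_+$,
\[
\J(q)-\J\bigl(q/\ell(q)\bigr)=\ell(q)-1-\log\ell(q)\ge0 .
\]
Hence $m=\inf_{\cQ_+}\J$ is finite, and there are $q_k\in K\cap\cQ_+$ with $\J(q_k)\le m+k^{-2}$ for $k=1,2,\dots$. Along a subsequence, $q_k$ converges to some $\hat q\in K$.

Let $p\in\cQ$ be nonnegative. Then $q_k+p/k\in\cQ_+$, so $\J(q_k+p/k)\ge m\ge\J(q_k)-k^{-2}$. Multiplied by $k$, this reads
\[
\int\theta\,k\log\Bigl(1+\frac{p}{k\,q_k}\Bigr)\le\ell(p)+\frac1k .
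\]
The integrand is nonnegative. Along the subsequence it tends to $\theta p/\hat q$ outside the finite zero set of $\hat q$. Fatou's lemma gives \eqref{key}.
\end{proof}

\section{Tails of the prior and sharpness of the theorem}

The proof of Theorem \ref{main} is complete. This section shows that (S) holds in no further generality. We shall use the identity
\begin{equation}\label{id}
\int(r-q)\Bigl(\frac\theta q-\frac\theta r\Bigr)=\int\theta\,\frac{(r-q)^2}{qr}
\end{equation}
for nonzero nonnegative $q,r\in\cQ$. Its right side is positive unless $q=r$. Thus, if $\theta/q$ and $\theta/r$ have the same finite moments up to order $\max(\deg q,\deg r)$, then $q=r$.

\subsection{Light-tailed priors and exceptional moments}

\begin{definition}\label{exc}
The matrix $\Sigma$ is \emph{exceptional} for $\theta$ if $\Sigma=\Gamma(\theta/q)+tE$ for some $t>0$ and some $q\in\cQ_+$ with $\deg q\le2n-2$ and $\theta/q\in\cP_{2n}$.
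\end{definition}

\begin{theorem}\label{light}
Let $\theta\in\cP$ satisfy \textup{(A)} and \textup{(B)}.
\begin{itemize}
\item[\textup{(i)}] If $\Sigma$ is not exceptional, \textup{(S)} holds.
\item[\textup{(ii)}] If $\Sigma$ is exceptional, $\KL(\theta\|\rho)$ has no minimizer subject to $\Gamma(\rho)=\Sigma$, so \textup{(S)} fails.
\item[\textup{(iii)}] Given $\sigma_0,\dots,\sigma_{2n-2}$, at most one value of $\sigma_{2n-1}$ occurs in an exceptional $\Sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\delta>0$ in \eqref{defect}, then $\deg\hat q\le2n-2$ and $\Sigma$ is exceptional. So $\delta=0$, and Theorem \ref{main}(i) gives (S).

(ii) Let $q$ and $t$ be as in Definition \ref{exc}. Then $\theta/q\in\cF$ and $\ell(q)=1$, so the pair $(\theta/q,q)$ gives equality in \eqref{gap}. Hence $\theta/q=\hat\rho$, and $\Gamma(\hat\rho)\ne\Sigma$.

Some density with moment matrix $\Sigma$ has finite divergence. Indeed, for small $\varepsilon>0$ the Hankel matrix $\Sigma-\varepsilon\Gamma(\theta/w)$ is positive definite. The Cauchy density satisfies (A), (B) and (C), so after scaling, Theorem \ref{main} expresses this matrix as $\Gamma(f)$ with $f>0$. The density $f+\varepsilon\theta/w$ has moment matrix $\Sigma$ and divergence at most $\int\theta\log(w/\varepsilon)<\infty$.

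Suppose now that $\rho$ is a minimizer, so that its divergence is finite. Let $h$ be bounded and measurable, with $\int x^kh\rho=0$ for $0\le k\le2n$. For small $|s|$, the density $(1+sh)\rho$ has moment matrix $\Sigma$ and divergence $\KL(\theta\|\rho)-s\int\theta h+O(s^2)$. Therefore $\int\theta h=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them, so $\theta=r\rho$ a.e.\ for some $r\in\cQ$. By (B), $\theta$ has positive mass on every interval, so $r\ge0$. Since $\int\theta/r=1$, the argument of Step 1 gives $r\in\cQ_+$. Finally $\ell(r)=\int r\rho=1$, so $(\rho,r)$ gives equality in \eqref{gap}. Then $\rho=\hat\rho$, which contradicts $\Gamma(\hat\rho)\ne\Sigma$.

(iii) By \eqref{id}, the numbers $\sigma_0,\dots,\sigma_{2n-2}$ determine the polynomial $q$ of Definition \ref{exc}, and hence also $\sigma_{2n-1}=\int x^{2n-1}\theta/q$.
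\end{proof}

\subsection{Heavy tails and the exact range of validity}

\begin{theorem}\label{sharp}
Let $\theta\in\cP$ be arbitrary.
\begin{itemize}
\item[\textup{(i)}] \textup{(S)} holds for every $\Sigma$ if and only if $\theta$ satisfies \textup{(A)}, \textup{(B)} and \textup{(C)}.
\item[\textup{(ii)}] \textup{(S)} holds for a given $\Sigma$ if and only if \textup{(A)} holds and the polynomial $\hat q$ of Lemma \ref{lem} has no real zero and satisfies $\int x^{2n}\theta/\hat q=\sigma_{2n}$.
\end{itemize}
\end{theorem}

\begin{proof}
If (A) fails, then $\J(q)=-\infty$ for every nonconstant $q\in\cQ_+$, so (S) fails for every $\Sigma$. We may therefore assume (A).

(i) Sufficiency is Theorem \ref{main}. If (B) fails at $a$, put $q=\gamma(x-a)^2(1+x^2)^{n-1}$. For a suitable $\gamma>0$ we have $\theta/q\in\cP_{2n}$, and we take $\Sigma=\Gamma(\theta/q)$. By \eqref{id}, no $r\in\cQ_+$ has $\Gamma(\theta/r)=\Sigma$, so (S) fails. If (B) holds and (C) fails, put $q=\gamma(1+x^2)^{n-1}$. Again $\theta/q\in\cP_{2n}$ for a suitable $\gamma>0$. Then $\Gamma(\theta/q)+E$ is exceptional, and Theorem \ref{light}(ii) applies.

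(ii) Steps 2 and 3 use only (A) and $\hat q\in\cQ_+$, and the last condition says that $\delta=0$. This proves sufficiency. Conversely, let (S) hold with denominator $r\in\cQ_+$. Then $\Gamma(\theta/r)=\Sigma$ and $\ell(r)=1$. By \eqref{key},
\[
\int\theta\,\frac{(r-\hat q)^2}{\hat q\,r}
=\int r\frac{\theta}{\hat q}+\int\hat q\frac\theta r-2
\le\ell(r)+\ell(\hat q)-2=0 .
\]
So $\hat q=r$, which has the required properties.
\end{proof}

By part (ii), the argument of Section 3 yields (S) for every pair $(\theta,\Sigma)$ for which (S) is true, including pairs whose prior violates (B) or (C).

\section{Examples}

\noindent\textbf{Cauchy priors.}
These satisfy (A), (B) and (C), so (S) holds for all $n$ and all $\Sigma$. For the standard Cauchy prior and the data $n=1$, $\sigma_1=0$, $\sigma_2=2$ of Section 2, the solution is $\hat q=(x^2+4)/6$. Indeed, partial fractions give $\int\theta/(x^2+4)=1/6$, so $\theta/\hat q$ has mass $1$, mean $0$ and second moment $6-4=2$.

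\medskip
\noindent\textbf{Gaussian priors.}
These satisfy (A) and (B) but not (C). By Theorem \ref{light}, whenever (S) fails, it is restored by any change of $\sigma_{2n-1}$ alone that keeps $\Sigma$ positive definite. This is consistent with the successful simulations in \cite{WL}.

The rule suggested there, a prior with mean $\sigma_1$ and variance greater than $\sigma_2$, does not exclude failure. Let $n=2$, $\theta=\mathcal N(0,1)$ and $q=\gamma(1+x^2)$ with $\gamma=\int\theta/(1+x^2)$. Jensen's inequality gives $\gamma>1/2$. The matrix $\Gamma(\theta/q)+E$ is exceptional. It has $\sigma_1=0$ and $\sigma_2=1/\gamma-1<1$, so $\theta$ obeys the rule.

\section{Conclusion}

The parametrization of densities by power moments follows from two inequalities: \eqref{key} gives existence, and \eqref{gap} gives optimality and uniqueness for the primal and dual problems together. The statement of \cite{WL} holds for all moment data precisely when the prior satisfies (A), (B) and (C). Under (A) and (B) alone, the dual problem still has a unique solution. The resulting density matches every moment of order below $2n$, and it falls short of the last moment exactly when the data are exceptional.

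\end{document}
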